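# A sharp bound for the Lyapunov rank of a proper cone in terms of its Lorentz sections

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lyapunov rank $\beta(K)$ of a proper cone $K$ in $\mathbb{R}^n$ counts the independent bilinear equations that hold on its complementarity set. Orlitzky and Gowda bounded it by $(n-1)^2$ for $n\ge3$, and Orlitzky lowered this to $(n^2-n+2)/2$, the rank of the Lorentz cone $\mathcal L^n$. We show that the rank is controlled by the Lorentz cones that occur as sections of $K$. Let $2\le m\le n$ and $n=qm+r$ with $0\le r<m$. If some interior point of $K$ lies in no Lorentz section of dimension greater than $m$, then $\beta(K)\le q\,\beta(\mathcal L^m)+\beta(\mathcal L^r)$. This bound is attained for all $n$ and $m$, and we determine every cone that attains it. In particular, every perfect cone not isomorphic to an orthant has a three-dimensional Lorentz section through each interior point.

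**Keywords** Lyapunov rank · Lorentz cone · Perfect cone · Homogeneous cone

## 1 Introduction

Consider a proper cone $K$ in $\mathbb{R}^n$, meaning a closed convex cone that has interior points and contains no line, and let $K^*$ be its dual. The optimality conditions of a conic program over $K$ involve the complementarity set
$$C(K):=\{(x,s)\in K\times K^*:\ s^Tx=0\}.$$
A matrix $X$ is *Lyapunov-like* on $K$ if $s^TXx$ vanishes on $C(K)$. These matrices form a space $\mathrm{LL}(K)$, and its dimension is the *Lyapunov rank* $\beta(K)$. The invariant is due to Rudolf et al. [12]. Gowda and Tao [4] identified $\mathrm{LL}(K)$ with the Lie algebra of the automorphism group of $K$, and proved that $\beta(K)\le n^2-n$ for $n\geq 2$ and that $\beta(K)\le n$ for polyhedral cones.

Orlitzky and Gowda [11] obtained the bound $(n-1)^2$ for $n\ge3$. They also showed that $\beta(K)\ge n$ exactly when $K$ is *perfect*, that is, when $n$ independent Lyapunov-like matrices cut $C(K)$ out of $K\times K^*$. Orlitzky [9] later proved that $\beta(K)\le(n^2-n+2)/2$. This is the rank of the Lorentz cone
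$$\mathcal L^n:=\{(a,x)\in\mathbb R\times\mathbb R^{n-1}:\ a\ge|x|\},$$
so no better bound depends on $n$ alone. Orlitzky and Barbarino [10] showed that no other symmetric cone attains it.

Here we prove a bound that has the polyhedral bound and Orlitzky's bound as its two extreme cases. A *Lorentz section* of $K$ through an interior point $e$ is an intersection $K\cap S$, with $S$ a subspace containing $e$, that is linearly isomorphic to $\mathcal L^{\dim S}$. Suppose that for one interior point these sections have dimension at most $m$, where $2\le m\le n$. Write $n=qm+r$ with $0\le r<m$, and put $\mathcal L^0=\{0\}$. We show that
$$\beta(K)\le q\,\beta(\mathcal L^m)+\beta(\mathcal L^r),\tag{1}$$
and we find all cases of equality.

For $m=n$ the hypothesis is empty, and (1) is the bound of [9]. For every cone not isomorphic to $\mathcal L^n$ we may take $m<n$, and then (1) is strictly stronger. For fixed $m$ it grows only linearly in $n$. For $m=2$ it extends $\beta(K)\le n$ from polyhedral cones to all cones with an interior point that lies in no three-dimensional Lorentz section.

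Section 3 treats homogeneous cones and sharpness. Section 4 proves (1) in general.

## 2 Preliminaries

Throughout, $V$ is the $n$-dimensional space containing $K$, and $e$ is an interior point such that every Lorentz section through $e$ has dimension at most $m$. We write $\mathfrak g=\mathrm{LL}(K)$ for the Lie algebra of $\operatorname{Aut}(K)$, and $\mathcal S^3_+$ for the cone of real positive semidefinite $3\times3$ matrices. The rank is additive on direct sums [12], and $\beta(\mathcal S^3_+)=9$ [4].

**The bound.** Put $\omega(0)=0$ and $\omega(k)=(k-1)(k-2)/2$ for $k\ge1$, so that $\beta(\mathcal L^k)=k+\omega(k)$. Define
$$E(k)=E_m(k):=\max\Big\{\sum_i\omega(k_i):\ k_i\in\{0,\dots,m\},\ \sum_ik_i=k\Big\}.$$
This function is nondecreasing in $k$ and $m$, and $E(k)+E(l)\le E(k+l)$. We use these properties without comment.

If $1\le a\le b<m$, moving one unit from an entry $a$ of the list $(k_i)$ to another entry $b$ increases the sum by
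$$(b-1)-\max(a-2,0),\tag{2}$$
which is positive unless $a=b=1$. Hence, up to zeros and the identification of $1,1$ with $2$, the only optimal list with sum $n$ is $m,\dots,m,r$. The right side of (1) is therefore $n+E(n)$. We also obtain
$$E_3(k)=\lfloor k/3\rfloor,\quad E_4(4)=3,\quad E_4(7)=4,\quad E_5(5)=6,\quad E_5(8)=7,\quad E_5(k)\ge k\ \ (k\ge9).$$

**The stabilizer.** The characteristic function $\varphi(x)=\int_{K^*}\exp(-s^Tx)\,ds$ is real-analytic on $\operatorname{int}K$ and tends to infinity at the boundary. It satisfies $\varphi(gx)=\varphi(x)/|\det g|$ for $g\in\operatorname{Aut}(K)$, and the Hessian of $f=\log\varphi$ is an invariant Riemannian metric [3, Chapter I]. From now on, inner products, norms and transposes on $V$ refer to this Hessian at $e$.

For $X\in\mathfrak g$ we have $Df(x)[Xx]=-\operatorname{tr}X$. Differentiation gives $\langle Xe,v\rangle=-Df(e)[Xv]$. Comparing this with the case $X=I$ yields
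$$X^Te=Xe\qquad(X\in\mathfrak g).\tag{3}$$

Let $H$ be the identity component of the stabilizer of $e$. It is a compact group of orthogonal maps. By (3), its Lie algebra $\mathfrak h=\{X\in\mathfrak g:Xe=0\}$ consists of exactly the skew elements of $\mathfrak g$. With $T:=\mathfrak ge$,
$$\beta(K)=\dim\mathfrak h+\dim T.\tag{4}$$
If $T=V$, the orbit of $e$ is open. An open orbit of a group of isometries is also closed, so in this case $K$ is *homogeneous*: $\operatorname{Aut}(K)$ is transitive on $\operatorname{int}K$.

Suppose that a compact group of automorphisms fixes $e$ and preserves a subspace $W\subseteq T$. Averaging over the group gives an equivariant linear map $c\mapsto X_c$ from $W$ to $\mathfrak g$ with $X_ce=c$. We call it an *equivariant lift*. We extend the elements of $O(W)$ by the identity on $W^\perp$. If a Lie algebra $\mathfrak k$ preserves $W$, then $\mathfrak k_W$ denotes its restriction to $W$.

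A subspace $R$ of dimension at least two is *round* if its unit sphere lies in one $H$-orbit. Then $R\perp e$, and whether $ae+x$ lies in $K$, for $x\in R$, depends only on $a$ and $|x|$. So $K\cap(\mathbb Re+R)$ is a Lorentz section, and
$$\dim R\le m-1\quad\text{for every round subspace }R.\tag{5}$$

## 3 Homogeneous cones

The extremal cones will be
$$(\mathcal L^m)^{q}\oplus\mathcal L^r,\qquad\text{and also}\qquad(\mathcal L^4)^{q-1}\oplus\mathcal S^3_+\ \text{ when }(m,r)=(4,2),\tag{6}$$
where powers denote repeated direct sums. The fact that $\mathcal S^3_+$ and $\mathcal L^4\oplus\mathcal L^2$ share their dimension and rank is noted in [10].

**Theorem 1** *Let $2\le m\le n$.*

*(i) The cones (6) have no Lorentz section of dimension greater than $m$ through any interior point, and they attain equality in (1).*

*(ii) A homogeneous cone in $\mathbb R^n$ with no such section satisfies (1). Equality holds only if it is isomorphic to a cone in (6).*

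*Proof* (i) Equality follows from additivity. Write the cone as $K=\bigoplus K_i$, where each $K_i$ is a ray, a Lorentz cone of dimension at least three, or $\mathcal S^3_+$. Let $\pi_i$ be the projections. For each $i$, choose a polynomial $p_i$ that is zero on $\partial K_i$ and positive on $\operatorname{int}K_i$.

Let $K\cap S$ be a Lorentz section of dimension at least three, bounded by the zero set of an irreducible quadratic form $Q$ on $S$. Some $\pi_i$ maps a nonempty open part of its boundary into $\partial K_i$. Thus $Q$ divides $p_i\circ\pi_i$ on $S$.

The convex set $S\cap\pi_i^{-1}(\operatorname{int}K_i)$ therefore contains no zero of $Q$. It contains the relative interior of $K\cap S$, so the two sets are equal. In particular it contains no line. Hence $\pi_i$ is injective on $S$ and maps $K\cap S$ onto a Lorentz section of $K_i$.

It remains to exclude sections of $\mathcal S^3_+$ of dimension five or six. A hyperplane through an interior point has the form $\{x:\operatorname{tr}Bx=0\}$ with $B$ indefinite. So such a section contains $vv^T$ and $ww^T$ for some independent $v,w$. Their sum is singular, so the boundary of the section contains a two-dimensional convex cone. This does not happen in a Lorentz cone.

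(ii) We use Ishi's realization of homogeneous cones [5], as stated in [2, Theorem 2.1]. It allows us to take $K$ to be the positive semidefinite part of a space $V$ of symmetric block matrices. The diagonal blocks are arbitrary scalar matrices, and the $(i,j)$ block, for $i<j$, ranges over a subspace $V_{ij}$. Moreover, $V_{ij}V_{jk}\subseteq V_{ik}$, and $x^Tx$ is scalar for every matrix $x\in V_{ij}$. By homogeneity we may take $e=I$.

Let $P_i$ be the identity of the $i$th diagonal block. Put $n_{ij}=n_{ji}=\dim V_{ij}$ and $\rho_j=\sum_{i<j}n_{ij}$. Consider $a(I-P_j)+bP_j+x$ with $x\in\bigoplus_{i<j}V_{ij}$. This matrix lies in $K$ exactly when $a,b\ge0$ and $ab\ge Q(x)$, for a positive definite form $Q$. Hence
$$\rho_j+2\le m,\qquad\sum_j(\rho_j+1)=n.\tag{7}$$

We next estimate $\dim\mathfrak h$. The estimate is essentially contained in Vinberg's description of the automorphism group [14], but we give a proof.

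The maps $A_i(x)=(P_ix+xP_i)/2$ span an abelian subalgebra $\mathfrak a\subseteq\mathfrak g$. If $(\varepsilon_i)$ is the dual basis, then $\mathbb RP_i$ has weight $\varepsilon_i$ and $V_{ij}$ has weight $(\varepsilon_i+\varepsilon_j)/2$. These spaces are mutually orthogonal. For the $V_{ij}$ this follows from conjugation by the matrices $\sum\pm P_i$, and for the $P_i$ it follows from (3). So the $A_i$ are self-adjoint.

The algebra $\mathfrak r=\mathfrak g\cap\mathfrak g^T$ is closed under transposition, and its skew part is $\mathfrak h$. A self-adjoint $X\in\mathfrak r$ commuting with $\mathfrak a$ has $Xe=Ae$ for some $A\in\mathfrak a$. Then $X-A$ is also skew, so $X=A$. The theory of restricted roots [6, Chapters VI and VII] now gives
$$\dim\mathfrak h=\dim\mathfrak m+\sum_{\alpha>0}\dim\mathfrak r_\alpha,$$
where $\mathfrak m$ is the centralizer of $\mathfrak a$ in $\mathfrak h$. It also shows that the reflection in each root $\alpha$ is induced by an element of $H$.

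Such a reflection permutes the weights of $V$ and preserves their multiplicities. It therefore permutes the extreme weights $\varepsilon_i$. A reflection that permutes a basis is a transposition, so $\alpha$ is proportional to some $\varepsilon_i-\varepsilon_j$. Write $i\sim j$ if there is such a root or if $i=j$. Since reflections permute the roots, $\sim$ is an equivalence relation. Permutations within a class preserve the numbers $n_{kl}$.

A nonzero $X\in\mathfrak r_\alpha$ is nilpotent, hence not skew, so $Xe\neq0$. By (3), each weight occurring in $Xe$ has both forms $\varepsilon_k+\alpha$ and $\varepsilon_l-\alpha$. This forces $\alpha=\pm(\varepsilon_i-\varepsilon_j)/2$ and $Xe\in V_{ij}$. Thus $1\le\dim\mathfrak r_\alpha\le n_{ij}$. Also, $\mathfrak m$ embeds in $\bigoplus\mathfrak{so}(V_{ij})$.

For a class with $\sigma\ge2$ elements, let $\nu\ge1$ be the common value of $n_{ij}$ within it. Summing over these classes, we obtain
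$$\dim\mathfrak h\le\sum_{i<j}\binom{n_{ij}}2+\sum_{\text{classes}}\nu\binom\sigma2=\sum_j\omega(\rho_j+1)-\sum_{i<j<k}n_{ik}n_{jk}+\sum_{\text{classes}}\nu\binom\sigma2.\tag{8}$$

Take one such class, with first index $i$ and last index $j$. Then $\rho_j=(\sigma-1)\nu+b$, where $b\ge\rho_i$ is the sum of the $n_{kj}$ over the indices $k<j$ outside the class. In the list $(\rho_k+1)$, move one unit from entry $i$ to entry $j$. By (7), the entries remain at most $m$. By (2), the gain is at least $(\sigma-1)\nu$, with equality only if $b=0$.

The triples inside the class contribute $\nu^2\binom\sigma3$ to the subtracted sum in (8), and
$$\nu\binom\sigma2\le(\sigma-1)\nu+\nu^2\binom\sigma3,$$
with equality only if $\sigma=2$ or $(\sigma,\nu)=(3,1)$. Making the move in every class gives $\dim\mathfrak h\le E(n)$. By (4), this proves (1).

Suppose that equality holds. Then the new list is optimal, each class with $\sigma\ge2$ has $b=0$, and only triples inside a class contribute to the subtracted sum. The last two facts give $n_{jk}=0$ whenever $j$ is in such a class and $k$ is outside it. If $i<j$ both form singleton classes, then $n_{ij}=0$ as well. Otherwise their entries would lie in $[1,m-1]$ and $[2,m-1]$, contrary to optimality. So $K$ is the direct sum of the cones belonging to the classes.

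A singleton gives a ray and the entry $1$. A pair gives $\mathcal L^{\nu+2}$ and the entries $0,\nu+2$. A triple, say $\{1,2,3\}$, has $\nu=1$ and gives the entries $0,2,4$. In suitable orthonormal bases $V_{12}$, $V_{23}$ and $V_{13}=V_{12}V_{23}$ are spanned by matrices of the form $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, so the cone of a triple is $\mathcal S^3_+$. The description of optimal lists now leaves only the cones (6). □

## 4 A sharp upper bound for $\beta(K)$

We now remove the assumption of homogeneity.

**Theorem 2** *Let $K$ be a proper cone in $\mathbb R^n$, let $2\le m\le n$, and write $n=qm+r$ with $0\le r<m$. Suppose that some interior point of $K$ lies in no Lorentz section of dimension greater than $m$. Then*
$$\beta(K)\le q\,\frac{m^2-m+2}2+\begin{cases}0,&r=0,\\[2pt]\dfrac{r^2-r+2}{2},&r>0.\end{cases}$$
*Equality holds if and only if $K$ is isomorphic to a cone in (6).*

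Four lemmas precede the proof. The first produces Lorentz sections from nilpotent elements of $\mathfrak g$.

**Lemma 1** *Let $u\ne0$ be a vector and $R\ne0$ a subspace such that the sum $S=\mathbb Re+\mathbb Ru+R$ is direct. Let $Q$ be a positive definite quadratic form on $R$. Suppose that for every $x\in R$ some $X\in\mathfrak g$ satisfies*
$$Xe=x,\qquad Xx=2Q(x)u,\qquad Xu=0.$$
*Then $K\cap S$ is a Lorentz section, so $\dim R\le m-2$.*

*Proof* We have $\exp(X)(e+bu)=e+(b+Q(x))u+x$. Taking $b=0$ and averaging over $\pm x$ shows that $e+Q(x)u\in K$ for all $x$. Since $K$ contains no line, $\{b:e+bu\in K\}=[-b_0,\infty)$ for some $b_0$.

For $a>0$, it follows that $ae+bu+x\in K$ exactly when $a(b+b_0a)\ge Q(x)$. Taking closures, we see that $K\cap S$ agrees with a Lorentz cone on the half-space $a\ge0$. Its intersection with the hyperplane $a=0$ is a single ray. As $\dim S\ge3$, this hyperplane misses the relative interior of $K\cap S$. So $K\cap S$ has no point with $a<0$. □

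The second lemma enlarges the symmetry group. It holds for any proper cone and any interior point.

**Lemma 2** *Let $A$ be a compact group of automorphisms fixing $e$. Let $V=F\oplus W\oplus R$ be an orthogonal $A$-invariant decomposition, where $F$ is the fixed space and $W\subseteq T$ is irreducible. Suppose that*
$$\operatorname{Hom}_A(W,R)=\operatorname{Hom}_A(S^2W,W\oplus R)=\operatorname{Hom}_A(W\otimes R,V)=0.$$
*Then $O(W)\subseteq\operatorname{Aut}(K)$.*

*Proof* Let $X_c$ be an equivariant lift of $W$, and put $\mathbb D=\operatorname{End}_A(W)$. By Schur's lemma, each element of $\mathbb D$ is a multiple of an orthogonal map, and each invariant quadratic form on $W$ is a multiple of $|c|^2$. The hypotheses therefore give linear maps $s:F\to\mathbb D$ and $p:\mathbb D\to F$ with
$$X_cv=s(v)c\quad(v\in F),\qquad X_c(ac)=|c|^2p(a)\quad(a\in\mathbb D),\qquad X_cR=0.$$
Thus, for $v\in W^\perp$, we have $\exp(X_c)v=v'+ac$, where $v'\in W^\perp$ and $a\in\mathbb D$ depend only on $v$ and $|c|$. Given $\Omega\in O(W)$, it follows that $\Omega\exp(X_c)v=\exp(X_{c'})v$ for some $c'$ with $|c'|=|c|$.

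The invariant linear form $c\mapsto\operatorname{tr}X_c$ is zero. Hence $\varphi(\Omega y)=\varphi(v)=\varphi(y)$ for all $y=\exp(X_c)v$ with $v\in W^\perp\cap\operatorname{int}K$. By the inverse function theorem, these points fill a neighborhood of $e$. By analyticity, $\varphi\circ\Omega=\varphi$ on the convex set $\operatorname{int}K\cap\Omega^{-1}\operatorname{int}K$. Each of the two functions tends to infinity at the boundary of its own domain, so the domains coincide. □

The third lemma bounds the action of $\mathfrak h$ on one irreducible summand $W$. Call $W$ *standard* if $\mathfrak h_W=\mathfrak{so}(W)$.

**Lemma 3** *Let $m\ge3$, and let $W\subseteq V$ be a nontrivial irreducible $H$-module of real dimension $d$. If $\dim\mathfrak h_W>E(d)$, then $W$ is standard or $\mathfrak h_W$ is one of the following exceptions:*

*(a) $\mathfrak{su}(2)$ on $\mathbb R^7$ or $\mathbb C^4$, or $\mathfrak u(2)$ on $\mathbb C^4$, with $m=3$; or $\mathfrak u(2)$ on $\mathbb C^2$, with $m\ge5$;*

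*(b) $\mathfrak u(2)$ on $\mathbb C^5$, with $m=3$; or $\mathfrak u(2)$ on $\mathbb C^3$, with $m=4$;*

*(c) $\mathfrak{so}(3)$ on the traceless real symmetric $3\times3$ matrices, with $m=3$; or $\mathfrak{su}(3)$ on the traceless Hermitian $3\times3$ matrices, with $m=5$.*

*For every nontrivial irreducible $W$,*
$$\dim\mathfrak h_W\le E(d)+d-1,\qquad\dim\mathfrak h_W\le\begin{cases}E(d+1),&m\ge4,\\E(d+4),&m=3.\end{cases}\tag{9}$$

*Proof* A standard module is round, so $d+1\le m$ and $\dim\mathfrak h_W=\omega(d+1)=\omega(d)+d-1$. Thus (9) holds for standard modules, and it is checked directly for the exceptions. We prove the first assertion.

*Simple algebras of rank at least two.* Let $\mathfrak s$ be such an ideal of $\mathfrak h_W$. It contains $\mathfrak{su}(3)$ or $\mathfrak{so}(5)$. By the branching rules to $\mathfrak u(2)$ and $\mathfrak{so}(4)$ [6, Chapter IX], every nontrivial complex module of these algebras contains $\mathbb C^2$ as a module for a suitable $\mathfrak{su}(2)$. So $W$ contains a round $\mathbb R^4$, and $m\ge5$.

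Let $N\subseteq W$ be a real irreducible $\mathfrak s$-module, and let $M$ be an irreducible constituent of $N\otimes\mathbb C$. Put $\eta=0,1,3$ according as $M$ has real, complex or quaternionic type. Then $\dim N=\dim_{\mathbb C}M$ in the first case, and $\dim N=2\dim_{\mathbb C}M$ in the others. We claim that
$$\dim\mathfrak s+\eta\le E(\dim N),\tag{10}$$
unless $\mathfrak s_N=\mathfrak{so}(N)$ or $N$ is the adjoint module of $\mathfrak{su}(3)$. In those two cases $M$ has real type and $\dim\mathfrak s\le E(\dim N+1)$.

If $\dim N\ge\max(9,\dim\mathfrak s+\eta)$, then (10) follows from $E_5(k)\ge k$. This covers all $M$ with $\dim_{\mathbb C}M\ge\dim\mathfrak s$, except the adjoint module of $\mathfrak{su}(3)$. It also covers

- $S^2\mathbb C^k$ for $\mathfrak{su}(k)$, $k\ge3$, and $\Lambda^3\mathbb C^k$ for $k=6,7,8$;
- $\Lambda^3_0\mathbb C^6$ for $\mathfrak{sp}(3)$;
- the spin or half-spin modules of $\mathfrak{so}(k)$ for $k=11,13,14$.

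The irreducible modules with $\dim_{\mathbb C}M<\dim\mathfrak s$ are known [1]. Up to automorphisms, they are the ones just listed, the vector modules of $\mathfrak{so}(k)$, and those in the following table.

| $\mathfrak s$ and $M$ | $\dim N$ | $\dim\mathfrak s+\eta$ | round dimension | $E(\dim N)\ge$ |
|---|---|---|---|---|
| $\mathfrak{su}(k)$, $\mathbb C^k$, $k\ge3$ | $2k$ | $k^2$ | $2k$ | $(2k-1)(k-1)$ |
| $\mathfrak{sp}(k)$, $\mathbb C^{2k}$, $k\ge2$ | $4k$ | $2k^2+k+3$ | $4k$ | $(4k-1)(2k-1)$ |
| $\mathfrak g_2$, $\mathbb C^7$ | 7 | 14 | 7 | 15 |
| $\mathfrak{so}(7)$, spin | 8 | 21 | 8 | 21 |
| $\mathfrak{so}(9)$, spin | 16 | 36 | 16 | 105 |
| $\mathfrak{su}(k)$, $\Lambda^2\mathbb C^k$, $k\ge5$ | $k^2-k$ | $k^2$ | $2k-2$ | $(k-1)(2k-3)$ |
| $\mathfrak{sp}(k)$, $\Lambda^2_0\mathbb C^{2k}$, $k\ge3$ | $2k^2-k-1$ | $2k^2+k$ | $4k-4$ | $(2k-2)(4k-5)$ |
| $\mathfrak{so}(10)$, $\mathfrak{so}(12)$, half-spin | 32, 64 | 46, 69 | 16 | 120 |
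| $\mathfrak f_4$, $\mathbb C^{26}$; $\mathfrak e_6$, $\mathbb C^{27}$ | 26, 54 | 52, 79 | 16 | 120 |
| $\mathfrak e_7$, $\mathbb C^{56}$ | 112 | 136 | 16 | 240 |

The fourth column gives the dimension of a round subspace. In the first five rows the group is transitive on the sphere of $N$. In the next two, $N$ contains the defining module of $\mathfrak{su}(k-1)$ or $\mathfrak{sp}(k-1)$. In the last three, it contains the spin module of a subalgebra $\mathfrak{so}(9)$. The last column follows from (5), and this proves (10).

*General algebras.* Write $\mathfrak h_W=\mathfrak z\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_\ell$, with $\mathfrak s_i$ simple and center $\mathfrak z$ of dimension at most one. An irreducible constituent of $W\otimes\mathbb C$ has the form $M_1\otimes\dots\otimes M_\ell$. Put $\mu_i=\dim_{\mathbb C}M_i$, in increasing order. If $W$ has real type, then $d=\prod\mu_i$, $\mathfrak z=0$, and the $M_i$ are self-dual, with an even number of them quaternionic. Otherwise $d=2\prod\mu_i$.

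If $\ell=0$, then $W$ is a standard plane.

Let $\ell=1$, with $\mathfrak s_1$ of rank at least two. The claim (10) settles this case unless $M_1$ has real type and $\mathfrak z\ne0$. Then $\mu_1\ge5$, and $\dim\mathfrak h_W\le E(\mu_1+1)+E(3)\le E(2\mu_1)=E(d)$.

Let $\ell=1$ and $\mathfrak s_1=\mathfrak{su}(2)$, so that $\dim\mathfrak h_W$ is 3 or 4. By (5), $\mu_1=2$ requires $m\ge5$ and $\mu_1=3$ requires $m\ge4$. The values $E_3(9)=E_4(4)=3$, $E_3(12)=E_4(7)=4$ and $E_5(5)=6$ leave only the standard $\mathbb R^3$ and listed exceptions.

Let $\ell\ge2$ and $m=3$. Then every $\mathfrak s_i$ is $\mathfrak{su}(2)$ and every $\mu_i\ge4$. The pair $(\mu_1,\mu_2)=(4,4)$ is impossible, since the diagonal $\mathfrak{su}(2)$ would give a round $\mathbb R^3$. In all other cases $d\ge9\ell+3\dim\mathfrak z$, so $\dim\mathfrak h_W\le E(d)$.

Finally, let $\ell\ge2$ and $m\ge4$. By the claim and $E(4)=3$, we always have $\dim\mathfrak s_i\le E(2\mu_i)$. If $M_i$ has real type, then also $\dim\mathfrak s_i\le E(\mu_i+1)$. There are three cases.

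- *$W$ is not of real type.* Then $d\ge3+\sum2\mu_i$, which suffices, unless $(\mu_i)$ is $(2,2)$ or $(2,3)$. In these cases $m\ge5$, and $\dim\mathfrak h_W$ is at most $7\le E(8)$ or $12\le E(12)$, respectively.
- *$W$ has real type and $\ell\ge3$.* Then $d\ge\sum2\mu_i$ unless $(\mu_i)$ is $(2,2,2)$ or $(2,2,3)$. The first is not of real type. For the second, $\dim\mathfrak h_W=9\le E(12)$.
- *$W$ has real type and $\ell=2$.* If both factors have real type, then $d\ge\mu_1+\mu_2+2$. If both are quaternionic and $\mu_1\ge4$, then $d\ge2\mu_1+2\mu_2$. If $\mu_1=2$, then $m\ge5$, and (10) with $\eta=3$ applies unless $\mathfrak s_2=\mathfrak{su}(2)$. In that last case $\dim\mathfrak h_W=6=E(5)$, and either $d\ge5$ or $W$ is the standard $\mathbb R^4$. □

The exceptions (c) require a computation.

**Lemma 4** *Let $W$ be as in Lemma 3(c). Suppose that the simple ideal $\mathfrak s\subseteq\mathfrak h$ acting on $W$ acts trivially on $W^\perp$. Then $W\not\subseteq T$.*

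*Proof* Suppose that $W\subseteq T$. Write $c\circ x=(cx+xc)/2$, and let a subscript $0$ denote the traceless part. The $\mathfrak s$-equivariant bilinear maps $W\times W\to W$ are spanned by $(c\circ x)_0$ and, in the Hermitian case, $i[c,x]$. The latter is the action of an element of $\mathfrak s$, which we can subtract. So there is a lift with
$$X_cv=s(v)c\quad(v\in W^\perp),\qquad X_cx=\operatorname{tr}(cx)\,t+\gamma\,(c\circ x)_0\quad(x\in W).$$
Here $t\in W^\perp$, $\gamma\in\mathbb R$, and $s$ is a linear form on $W^\perp$ with $s(e)=1$.

The commutator $[X_c,X_{c'}]$ kills $e$, so it lies in $\mathfrak h$. On $W$ it acts by
$$x\mapsto\Big(s(t)-\frac{\gamma^2}3\Big)\big(\operatorname{tr}(c'x)\,c-\operatorname{tr}(cx)\,c'\big)+\frac{\gamma^2}4\,[[c,c'],x].$$
The last term belongs to $\mathfrak h_W$, whereas the maps $x\mapsto\operatorname{tr}(c'x)c-\operatorname{tr}(cx)c'$ span $\mathfrak{so}(W)\ne\mathfrak h_W$. Hence $s(t)=\gamma^2/3$.

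If $\gamma=0$, then $X_ct=0$. Also $t\ne0$, since otherwise $K$ would contain the line $e+\mathbb Rc$. Lemma 1 gives $\dim W\le m-2$, which is false.

If $\gamma\ne0$, identify $\mathbb Rt\oplus W$ with the space of all symmetric or Hermitian $3\times3$ matrices by setting $I=3t/\gamma$. Then $e\in I/\gamma+\ker s$. The operator $X_c/\gamma$ kills $\ker s$ and acts on matrices by $x\mapsto c\circ x$. Adding elements of $\mathfrak s$, we find for every traceless matrix $B$ an element of $\mathfrak g$ that kills $\ker s$ and acts by $x\mapsto Bx+xB^*$.

Fix a unit vector $v$ in $\mathbb R^3$ or $\mathbb C^3$, and take $B=\gamma vz^*$ with $z\perp v$. The resulting operator maps
$$e\ \mapsto\ vz^*+zv^*\ \mapsto\ 2|z|^2\gamma vv^*\ \mapsto\ 0.$$
Lemma 1 gives $m\ge4$ in the real case and $m\ge6$ in the Hermitian case. Both contradict (c). □

*Proof of Theorem 2* A nonzero element of $\mathfrak h$ rotates some plane, which is then round. So if $m=2$, we have $\mathfrak h=0$ by (5). Then $\beta(K)\le n$ by (4), with equality only if $K$ is homogeneous, and Theorem 1 finishes this case. Assume from now on that $m\ge3$.

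*Step 1: setting aside the summands that obey the bound.* Write $V$ as an orthogonal sum of the fixed space $V_0$ of $H$ and nontrivial irreducible modules, each lying in $T$ or in $T^\perp$. We call these modules the summands. Let $\delta$ be the sum of $\dim W-1$ over the summands $W\subseteq T^\perp$.

Choose a maximal sum $U$ of summands that includes all those in $T^\perp$ and satisfies
$$\dim\mathfrak h_U\le E(\dim U)+\delta.\tag{11}$$
Such sums exist by the first inequality in (9). Call the other summands *remaining*. They lie in $T$. Let $\mathfrak k$ be the ideal of $\mathfrak h$ that kills $U$. By maximality,
$$\dim\mathfrak k_Z>E(\dim Z)\quad\text{for every nonzero sum $Z$ of remaining summands.}\tag{12}$$
In particular, each remaining summand is standard or is an exception in Lemma 3.

*Step 2: the remaining summands are standard.* Suppose that a remaining $W$, of dimension $d$, is an exception. Let $\mathfrak s$ be the unique simple ideal of $\mathfrak h$ acting nontrivially on $W$, and let $\zeta\in\{0,1\}$ be the dimension of the center of $\mathfrak h_W$. Since $\dim\mathfrak k_W>E(d)\ge1$, we have $\mathfrak s\subseteq\mathfrak k$.

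Suppose that $\mathfrak s$ acts nontrivially on another summand $W'$, of dimension $d'$. Then $W'$ is remaining. The kernel of $\mathfrak h$ on $W'$ commutes with $\mathfrak s$, so (9) gives
$$\dim\mathfrak h_{W\oplus W'}\le\dim\mathfrak h_{W'}+\zeta=\dim\mathfrak h_{W'}+E(3\zeta)\le E(d+d').$$
Here we used $d\ge4$ when $m\ge4$, and $d\ge4+3\zeta$ when $m=3$. This contradicts (12). Hence $\mathfrak s$ acts trivially on $W^\perp$, and Lemma 4 excludes case (c).

In case (a), $W$ is irreducible under $\mathfrak s$ and does not occur in $S^2W$. Indeed, the constituents of $S^2\mathbb R^7$ have dimensions $1,5,9,13$, and in the other cases the group of $\mathfrak s$ contains an element acting as $-1$ on $W$. Lemma 2, with $R=0$, gives $\mathfrak{so}(W)\subseteq\mathfrak h$. This is a contradiction.

In case (b), $E(d)=3$, so $\mathfrak k_W=\mathfrak h_W$. Thus $\mathfrak h=\mathfrak k+\mathfrak n$, where $\mathfrak n$ is the kernel of $\mathfrak h$ on $W$. Let $Y$ be the subspace killed by $\mathfrak n$. Any summand $W'\ne W$ in $Y$ would be remaining and would satisfy $\dim\mathfrak k_{W\oplus W'}=4\le E(d+2)$, contrary to (12). So $Y=V_0\oplus W$.

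An $H$-equivariant lift of $W$ commutes with $\mathfrak n$, and therefore preserves $Y$. Some element of $H$ acts as $-1$ on $W$. Lemma 2 thus applies to the cone $K\cap Y$ and shows that it is $O(W)$-invariant. Then $K\cap(\mathbb Re+W)$ is a Lorentz section of dimension $d+1>m$, again a contradiction.

*Step 3: $O(W)$ preserves $K$ for every remaining $W$.* First let $d=\dim W\ge3$. By (12), $\mathfrak k_W$ is an ideal of $\mathfrak{so}(W)$ of dimension greater than $\omega(d)$, so it is all of $\mathfrak{so}(W)$. The group of each simple ideal of $\mathfrak{so}(W)$ is transitive on the spheres of $W$. It therefore suffices to find a simple ideal of $\mathfrak k$ that acts nontrivially on $W$ and trivially on all other remaining summands.

If $d\ne4$, exactly one simple ideal acts on $W$. If it also acted on a remaining $W'$, then $\dim\mathfrak k_{W\oplus W'}=\dim\mathfrak k_{W'}\le E(\dim W'+1)$, contrary to (12).

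If $d=4$, then $m\ge5$ and two ideals $\mathfrak{su}(2)$ act on $W$. Suppose that they also act on other remaining summands $W'$ and $W''$, respectively. These have dimension 3 or 4. If one of them has dimension 3, or if $W'=W''$, then the sum $Z$ of that summand and $W$ has $\dim\mathfrak k_Z=6\le E(7)$. Otherwise $Z=W\oplus W'\oplus W''$ has $\dim\mathfrak k_Z\le12\le E(12)$. Both possibilities contradict (12).

Now let $d=2$. The algebra $\mathfrak k$ acts on each remaining plane with weights $\pm\lambda\neq0$. Since $E(4)\ge1$ and $E(6)\ge2$, (12) shows that the weights of any two or three such planes are linearly independent.

Apply Lemma 2 to the compact connected group with Lie algebra $\mathfrak k$. Here $F=V_0\oplus U$, and $R$ is the sum of the other remaining summands. If $W$ has weight $\lambda$ and another remaining plane has weight $\lambda'$, then no other plane in $V$ has weight $\pm\lambda$, and none has weight $\pm2\lambda$ or $\pm\lambda\pm\lambda'$. If $W'$ is remaining and $\dim W'\ge3$, then $\mathfrak{so}(W')\subseteq\mathfrak k$ by the preceding paragraphs. So $W\otimes W'$ is irreducible, nontrivial and not standard, and it does not occur in $V$. The hypotheses of Lemma 2 follow.

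*Step 4: the lifts.* Let $W_1,\dots,W_k$ be the remaining summands, with dimensions $d_i\le m-1$. Take a lift of $W_i$ equivariant under the compact group $H\cdot O(W_i)$. Equivariance under $O(W_i)$ forces the form
$$X^i_cv=\langle s_i,v\rangle c+\langle c,v\rangle t_i\qquad(c\in W_i,\ v\in V),$$
with $s_i,t_i\in W_i^\perp$. Equivariance under $H$ gives $s_i,t_i\in V_0$. From $X^i_ce=c$ and (3),
$$\langle s_i,e\rangle=\langle t_i,e\rangle=1.$$

For $i\ne j$, $c\in W_i$ and $c'\in W_j$, we compute
$$[X^i_c,X^j_{c'}]v=\langle s_i,t_j\rangle\langle c',v\rangle c-\langle s_j,t_i\rangle\langle c,v\rangle c'.$$
This operator kills $e$, so it lies in $\mathfrak h$ and preserves $W_j$. Consequently
$$\langle s_i,t_j\rangle=0\qquad(i\ne j).\tag{13}$$

Let $P=\{i:\langle s_i,t_i\rangle=0\}$, and let $\theta$ be the dimension of the span of $\{t_i:i\in P\}$. By (13), the other $t_i$ are independent modulo this span. Thus
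$$\dim V_0\ge\theta+k-|P|.\tag{14}$$

*Step 5: the summands indexed by $P$.* Put $D=\sum_{i\in P}d_i$. We claim that
$$\sum_{i\in P}\binom{d_i}2\le E(D+\theta).\tag{15}$$
Assume that $P\neq\emptyset$. For $x=\sum_{i\in P}x_i$ with $x_i\in W_i$, the operator $X=\sum_{i\in P}X^i_{x_i}$ satisfies
$$Xe=x,\qquad Xx=\tau(x):=\sum_{i\in P}|x_i|^2t_i,\qquad Xt_j=0\quad(j\in P).$$
Any $u$ in the convex hull of these $t_j$ is independent of $e$, because $\langle u,e\rangle=1$ and $\langle s_j,u\rangle=0$ for $j\in P$. So by Lemma 1, every subspace on which $\tau(x)=|x|^2u$ has dimension at most $m-2$. In particular, $d_i\le m-2$ for $i\in P$.

We find further subspaces of this kind by a device that Knill, Laflamme and Viola [7] used to construct quantum codes. Tverberg's theorem [13] states that any family of at least $(p-1)\theta+1$ points in an affine space of dimension $\theta-1$ can be split into $p$ parts whose convex hulls share a point.

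Let $b_1,\dots,b_D$ be a union of orthonormal bases of the $W_i$, $i\in P$. The points $\tau(b_\nu)$ lie in an affine space of dimension $\theta-1$, since $\langle t_i,e\rangle=1$. Suppose that $D>(m-2)\theta$. Then there are disjoint index sets $I_1,\dots,I_{m-1}$, weights $\lambda_\nu\ge0$ and a point $u$ with
$$\sum_{\nu\in I_l}\lambda_\nu=1,\qquad\sum_{\nu\in I_l}\lambda_\nu\tau(b_\nu)=u\qquad(l=1,\dots,m-1).$$
The $m-1$ vectors $\sum_{\nu\in I_l}\sqrt{\lambda_\nu}\,b_\nu$ are orthonormal, and $\tau(x)=|x|^2u$ on their span. This is impossible, so $D\le(m-2)\theta$.

Split $D$ into parts $D_l$ equal to $m-2$, with at most one smaller part. There are at most $\theta$ parts. Since $d_i\le m-2$, convexity gives
$$\sum_{i\in P}\binom{d_i}2\le\sum_l\binom{D_l}2=\sum_l\omega(D_l+1)\le E(D+\theta).$$
This proves (15).

*Step 6: the count.* The algebra $\mathfrak k$ acts faithfully on $\bigoplus W_i$. By (11), (15) and (14),
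$$\dim\mathfrak h=\dim\mathfrak h_U+\dim\mathfrak k\le\delta+E(\dim U)+\sum_{i\notin P}E(d_i+1)+E(D+\theta)\le\delta+E(n).$$
Hence, by (4),
$$\beta(K)\le n+E(n)-(\dim T^\perp-\delta).$$
By the definition of $\delta$, the term in parentheses is nonnegative, and it vanishes only if $T=V$. This proves the bound and shows that equality forces $K$ to be homogeneous. Theorem 1 then identifies the cases of equality. □

**Corollary 1** *Let $K$ be a proper cone in $\mathbb R^n$ with $n\ge3$.*

*(i) Every interior point of $K$ lies in a Lorentz section $L$ with $\beta(L)/\dim L\ge\beta(K)/n$. In particular, $\dim L\ge2\beta(K)/n$.*

*(ii) If $K$ is perfect and not isomorphic to $\mathbb R^n_+$, then every interior point lies in a three-dimensional Lorentz section.*

*(iii) If $K$ is not isomorphic to $\mathcal L^n$, then $\beta(K)\le(n^2-3n+6)/2$, with equality exactly when $K$ is isomorphic to $\mathcal L^{n-1}\oplus\mathbb R_+$.*

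*Proof* For (i), take a Lorentz section of the largest dimension $m\ge2$ through the given point. The ratio $\beta(\mathcal L^k)/k=(k-1)/2+1/k$ is nondecreasing in the integer $k\ge1$, so Theorem 2 gives $\beta(K)/n\le\beta(\mathcal L^m)/m\le m/2$. For (ii), apply Theorem 2 with $m=2$ and recall that perfect cones have $\beta(K)\ge n$. For (iii), apply it with $m=n-1$. □

*Remark 1* The gap below the maximum in Corollary 1(iii) resembles the gaps that Mann [8] found in the dimensions of compact transformation groups. In both settings a very large group is forced to have a large orthogonal factor. For cones, the bound must also account for the noncompact directions of the group, which is the purpose of Steps 4 and 5.
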